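# Isotropic ensembles minimise the largest Lyapunov exponent on $\mathrm{SL}_N(\mathbb C)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random element $X$ of $\mathrm{SL}_N(\mathbb C)$, $N\ge 2$, with a finite logarithmic moment and a density with respect to Haar measure. We prove that its largest Lyapunov exponent does not increase when the density is rearranged into a decreasing function of the spherical mean of $\log|Xx|$. The rearranged ensemble is isotropic, so its exponent is an explicit integral. For complex matrices of every size, this gives the best possible lower bound in Furstenberg's positivity theorem in terms of either the supremum or the entropy of the density. The inequality already holds for finite products of independent factors with different distributions. The proof combines the QR decomposition with Berndtsson's theorem on plurisubharmonic weights. Analogues are given for even moments, for the joint spectral radius, and, when the matrix has a bounded density with respect to the complex Gaussian ensemble, for the partial sums of the Lyapunov spectrum.

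## 1 Introduction

Let $X_1,X_2,\dots$ be independent copies of an invertible $N\times N$ random matrix $X$ with $\langle\log^+\|X\|\rangle<\infty$, where $\|\cdot\|$ is the operator norm. The growth rate of $P_m=X_m\cdots X_1$ is the largest Lyapunov exponent
$$\mu_1=\lim_{m\to\infty}\frac1m\big\langle\log\|P_m\|\big\rangle .$$
One would like to read off its size from the distribution of a single factor. This is possible for an isotropic ensemble, meaning one that is unchanged by $X\mapsto XU$ for unitary $U$ of determinant one. In that case [CN84, Ne86]
$$\mu_1=\langle\phi(X)\rangle,\qquad \phi(X):=\int\log|Xx|\,d\sigma(x),\tag{1.1}$$
with $\sigma$ the uniform probability measure on the unit sphere. Forrester and Zhang [FZ18] evaluated (1.1) for matrices with independent rows of Gaussian or beta type. They also evaluated $\mu_1+\dots+\mu_N=\langle\log|\det X|\rangle$, using the QR decomposition and results on random parallelotopes from integral geometry.

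In integral geometry, the isotropic distributions are extremal as well as computable. By Busemann's random simplex inequality [Bu53], in the functional form described in [PP17], the volume spanned by independent real vectors becomes stochastically smaller when their densities are symmetrically rearranged. Exact formulas for $\mu_1+\dots+\mu_N$ thereby give sharp lower bounds for ensembles with no symmetry.

We ask whether $\mu_1$ obeys an inequality of this kind. Busemann's argument does not apply, since $\mu_1$ depends on an unknown stationary measure on projective space. Nor is it true that $\mu_1\ge\langle\phi(X)\rangle$: conjugating $X$ by a fixed matrix leaves $\mu_1$ unchanged, and can make $\langle\phi(X)\rangle$ arbitrarily large.

The determinant only contributes a known additive term, so the natural setting is the group $G=\mathrm{SL}_N(\mathbb C)$. Suppose $X$ has a probability density function (PDF) $f$ with respect to Haar measure on $G$. Let $f^\#$ be the decreasing function of $\phi$ whose superlevel sets have the same measures as those of $f$. Our main result is
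$$\mu_1\ \ge\ \int_G\phi(X)f^\#(X)\,dX .\tag{1.2}$$
The right side is positive, and by (1.1) it is the exponent of the isotropic ensemble $f^\#$. In particular, among uniform distributions on sets of a given Haar measure, a sublevel set of $\phi$ has the smallest Lyapunov exponent.

Furstenberg's theorem [Fu63] gives $\mu_1>0$ in this setting, but no value. Lower bounds by the entropy of the stationary measure are discussed in [Le19], and a non-stationary theory is developed in [GK22]. For bounded real matrices with additive noise of size $\epsilon$, the gaps between exponents are bounded below in [AFGQ23], and to the optimal order $\epsilon^2$ in [BDQ25]. Drogin [Dr26] bounds the gaps, up to an absolute constant, in terms of derivatives of the PDF. These three works control all the gaps, which (1.2) does not. On the other hand, they identify neither an optimal constant nor a minimising ensemble. The inequality (1.2) does both, and needs no regularity of $f$. Isotropic exponents also appear as lower bounds in the theorem of Dedieu and Shub [DS03], but there they bound averaged eigenvalue moduli of the same isotropic ensemble.

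In Section 2 we state (1.2) for finite products and work out some explicit consequences. Section 3 reduces it to a comparison of volumes in $G$. This comparison is proved in Section 4, by integrating first over the triangular factor and then over the unitary factor of the QR decomposition. Section 5 treats even moments and the joint spectral radius. It also treats the sums $\mu_1+\dots+\mu_k$, with the complex Gaussian ensemble in place of Haar measure.

Complex analysis is used throughout, and we prove nothing about real or quaternion matrices. We also do not determine all cases of equality.

## 2 Rearranged ensembles

### 2.1 The inequality

Fix $N\ge2$ and write $K=\mathrm{SU}(N)$. Put $X=Ue^H$, where $U\in K$ and $H$ is Hermitian and traceless with eigenvalues $\eta_1\ge\dots\ge\eta_N$. We normalise Haar measure on $G$ by
$$dX=\prod_{j<k}\Big(\frac{\sinh(\eta_j-\eta_k)}{\eta_j-\eta_k}\Big)^2dH\,dU .\tag{2.1}$$
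Here $dU$ has total mass one, and $dH$ is Lebesgue measure for the quadratic form $\operatorname{Tr}H^2$. The measure of a set $S\subset G$ is written $|S|$.

Let $y_j=e^{2\eta_j}$ be the eigenvalues of $X^\dagger X$. Then $|Xx|^2$ is distributed as $\sum_j y_jp_j$, with $p$ uniform on the standard simplex. With $c_N=\sum_{j=1}^{N-1}1/j$, the Hermite–Genocchi formula for divided differences gives (cf. [Fo13])
$$2\phi(X)=\sum_{j=1}^N\frac{y_j^{N-1}\log y_j}{\prod_{l\ne j}(y_j-y_l)}-c_N .\tag{2.2}$$
From $y_1p_1\le\sum_j y_jp_j\le y_1$ we have
$$\log\|X\|-c_N/2\le\phi(X)\le\log\|X\| .\tag{2.3}$$
Concavity of the logarithm shows that $\phi\ge0$, with equality exactly on $K$. Since $\phi$ is also real analytic,
$$V(r):=|\{\phi\le r\}|$$
vanishes for $r\le0$ and is a homeomorphism of $[0,\infty)$.

For a PDF $f$ on $G$, let $f^*$ be its decreasing rearrangement on $(0,\infty)$. We denote by $X^\#$ a random matrix with PDF $f^\#=f^*\circ V\circ\phi$.

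**Theorem 1.** *Let $X_1,\dots,X_m$ be independent elements of $G$ with PDFs $f_1,\dots,f_m$, and suppose each $\langle\log\|X_j\|\rangle$ is finite. Then, with the $X_j^\#$ also independent,*
$$\big\langle\phi(X_m\cdots X_1)\big\rangle\ \ge\ \big\langle\phi(X_m^\#\cdots X_1^\#)\big\rangle=\sum_{j=1}^m\int_0^\infty f_j^*(v)V^{-1}(v)\,dv .\tag{2.4}$$
*In particular, for identically distributed factors (1.2) holds, with equality when $f=f^\#$.*

The equality in (2.4) follows from isotropy, which gives $\langle\log|X_j^\#x|\rangle=\langle\phi(X_j^\#)\rangle$ for every unit vector $x$. The final statement follows from (2.3) on dividing (2.4) by $m$. The inequality in (2.4) is proved in Sections 3 and 4.

### 2.2 Explicit bounds

**Corollary 2.** *Let $X\in G$ have $\langle\log\|X\|\rangle<\infty$ and a PDF bounded by $1/v$. Then*
$$\mu_1\ge\Lambda_N(v):=\frac1v\int_0^vV^{-1}(t)\,dt ,$$
*with equality for the uniform distribution on $\{\phi\le V^{-1}(v)\}$. With $d=N^2-1$, and $b_d$ the volume of the unit ball in $\mathbb R^d$,*
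$$\Lambda_N(v)\underset{v\to0}{\sim}\frac{N-1}{N^2+1}\Big(\frac v{b_d}\Big)^{2/d},\qquad \Lambda_N(v)\underset{v\to\infty}{\sim}\frac{\log v}{2N(N-1)} .$$
*For $N=2$ and $v=2^{-3/2}\pi(\sinh t-t)$,*
$$\Lambda_2(v)=\frac{t(\cosh t+2)-3\sinh t}{4(\sinh t-t)} .$$

*Proof.* The bound follows from Theorem 1, since $f^*\le1/v$ and $V^{-1}$ is increasing. Expansion at $H=0$ gives $\phi(e^H)\sim\operatorname{Tr}H^2/(N+1)$. Hence $V(r)\sim b_d((N+1)r)^{d/2}$ as $r\to0$, which gives the first asymptotic form.

For large $r$, note that
$$\prod_{j<k}\sinh^2(\eta_j-\eta_k)\le\exp\Big(4\sum_{j<N}(N-j)\eta_j\Big),$$
and that the two sides are comparable when the $\eta_j$ are at least a unit apart. Together with (2.3) this shows that
$$V(r)\asymp e^{2N(N-1)r},\qquad r\to\infty ,\tag{2.5}$$
which gives the second form.

For $N=2$ and $\eta_1-\eta_2=r$, (2.2) reads $\phi=(r\coth r-1)/2$. The radial part of (2.1) is $2^{1/2}\pi\sinh^2r\,dr$. Integrating over $0<r<t/2$ gives the last formula. ∎

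**Corollary 3.** *Let $X\in G$ have $\langle\log\|X\|\rangle<\infty$ and a PDF $f$ of finite entropy. For every $s>2N(N-1)$,*
$$-\int_Gf\log f\,dX\le s\mu_1+\log\int_Ge^{-s\phi}\,dX ,$$
*with equality for $f\propto e^{-s\phi}$. For each prescribed value of the entropy, a PDF of this form minimises $\mu_1$.*

*Proof.* Rearrangement preserves entropy. Apply the Gibbs variational inequality to $f^\#$, and then use (1.2). By (2.5), the entropy of $f\propto e^{-s\phi}$ tends to $+\infty$ as $s\downarrow2N(N-1)$. It tends to $-\infty$ as $s\to\infty$, so every value occurs. ∎

**Remark 4.** The rearrangement $f^\#$ is unchanged by translations of $f$. Thus (2.4) gives the same bound when arbitrary fixed elements of $G$, with no restriction on their norms, are inserted between the factors. Applying Theorem 1 to $(X^\dagger)^{-1}$ gives the corresponding sharp upper bound on $\mu_N$.

## 3 Reduction to a comparison of volumes

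### 3.1 General formalism

We will measure the growth of $\langle\log|P_mx|\rangle$, as a function of $x$, by a functional that is invariant under $G$.

Put $n=N-1$, and represent points of $\mathbb{CP}^n$ by unit vectors. Normalise $dd^c$ so that the Fubini–Study form $\omega=dd^c\log|x|$ satisfies $\omega^n=\sigma$. Let $\mathcal H$ be the convex set of smooth real functions $u$ on $\mathbb{CP}^n$ with $\omega_u:=\omega+dd^cu>0$. The Monge–Ampère energy and its first variation are (see e.g. [GZ17])
$$\mathcal E(u)=\frac1{n+1}\sum_{j=0}^n\int u\,\omega_u^j\wedge\omega^{n-j},\qquad \frac d{dt}\mathcal E(u_t)=\int\dot u_t\,\omega_{u_t}^n .\tag{3.1}$$
The second derivative of $\mathcal E(tu)$ is $-n\int du\wedge d^cu\wedge\omega_{tu}^{n-1}\le0$. Therefore
$$\mathcal E(u)\le\int u\,d\sigma .\tag{3.2}$$

For an invertible matrix $X$, define
$$(T_Xu)(x)=u\big(Xx/|Xx|\big)+\log|Xx| .$$
Then $\omega_{T_Xu}=X^*\omega_u$ and $T_XT_{X'}=T_{X'X}$. By (3.1), the difference $\mathcal E(T_Xu)-\mathcal E(u)$ does not depend on $u$. It is therefore a homomorphism from $G$ to $\mathbb R$, and so it vanishes on $G$.

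For $u,v\in\mathcal H$, set
$$\Phi_{u,v}(X)=\int(T_Xu-v)\,\omega_v^n+\mathcal E(v)-\mathcal E(u) .\tag{3.3}$$
This is unchanged when constants are added to $u$ and $v$, and $\Phi_{0,0}=\phi$.

**Proposition 5.** *For all $u,v\in\mathcal H$ and all real $r$, we have $|\{X\in G:\Phi_{u,v}(X)\le r\}|\le V(r)$.*

*Proof of Theorem 1, given Proposition 5.* If $X$ has PDF $f$, then
$$\Pr\big(\Phi_{u,v}(X)\le r\big)\le\int_0^{V(r)}f^*(t)\,dt=\Pr\big(\phi(X^\#)\le r\big).$$
Hence
$$\langle\Phi_{u,v}(X)\rangle\ge\langle\phi(X^\#)\rangle .\tag{3.4}$$

Suppose first that the $f_j$ have compact support. Define $u_m=0$ and $u_{j-1}=\langle T_{X_j}u_j\rangle$. These functions lie in $\mathcal H$, and by independence $u_0(x)=\langle\log|P_mx|\rangle$. For $(u,v)=(u_j,u_{j-1})$ and $X=X_j$, the integral in (3.3) has mean zero. So (3.4) becomes
$$\mathcal E(u_{j-1})-\mathcal E(u_j)\ge\langle\phi(X_j^\#)\rangle .$$
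Summing over $j$ and using (3.2),
$$\langle\phi(P_m)\rangle=\int u_0\,d\sigma\ge\mathcal E(u_0)\ge\sum_{j=1}^m\langle\phi(X_j^\#)\rangle .$$

In general, condition each factor on $\|X_j\|\le L$ and let $L\to\infty$. The left side of (2.4) converges because $0\le\phi(P_m)\le\sum_j\log\|X_j\|$. The right side converges because the rearrangements of the truncations of $f_j$ increase to $f_j^*$. ∎

The telescoping here plays the role that additivity of entropy plays in [GK22].

### 3.2 A finite-dimensional form

Let $S_q\subset(\mathbb C^N)^{\otimes q}$ be the space of symmetric tensors and $d_q$ its dimension. Let $\rho(X)$ be the restriction of $X^{\otimes q}$ to $S_q$. This representation is irreducible, and is unitary on $K$.

We consider smooth real functions $F(A,C)$ on $\mathrm{GL}(S_q)\times\mathrm{GL}(S_q)$ with the following properties.

**(F1)** $F$ is plurisubharmonic (psh).

**(F2)** $F(UA\rho(X),U'C\rho(X))=F(A,C)$ for all $X\in G$ and all unitary operators $U,U'$ on $S_q$.

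**(F3)** $F(A\rho(X),C)$ is locally Lipschitz in $(A,C)$, uniformly in $X\in G$. Moreover, $F_0(X):=F(\rho(X),I)$ differs from $\log\|X\|$ by a bounded function.

**(F4)** There is an $\alpha\ge0$ such that, for Hermitian $a$ and with $y=Xx/|Xx|$,
$$\frac d{dt}F(e^{ta}\rho(X),I)\Big|_{t=0}=\frac{\int(y^{\otimes q})^\dagger a\,y^{\otimes q}\,|Xx|^\alpha\,d\sigma(x)}{q\int|Xx|^\alpha\,d\sigma(x)} .$$

By (F2), $F_0$ is invariant under left and right multiplication by $K$.

**Proposition 6.** *Suppose $F$ satisfies (F1)–(F4) and $|\det A|=|\det C|=1$. Then, for every real $r$,*
$$|\{X\in G:F(A\rho(X),C)\le r\}|\le|\{X\in G:F_0(X)\le r\}| .$$

*Proof of Proposition 5, given Proposition 6.* Introduce the mixed energy
$$\Gamma(u,v)=\int(u-v)\,\omega_v^n+(n+1)\mathcal E(v) .$$
By (3.1) and integration by parts, its first variation is
$$\int\dot u\,\omega_v^n+n\int\dot v\,\omega_u\wedge\omega_v^{n-1}.$$
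Both measures here are probability measures, so
$$|\Gamma(u,v)-\Gamma(u',v')|\le\|u-u'\|_\infty+n\|v-v'\|_\infty .\tag{3.5}$$

Now put
$$u_A(x)=\frac1q\log|Ax^{\otimes q}|,\qquad F(A,C)=\Gamma(u_A,u_C) .\tag{3.6}$$
We have $u_A\in\mathcal H$, $u_I=0$ and $T_Xu_A=u_{A\rho(X)}$. Also $F(A,I)=\int u_A\,d\sigma$. This gives $F_0=\phi$, and (F4) with $\alpha=0$. Property (F2) follows from the invariance of $\mathcal E$, and (F3) from (3.5) and (2.3).

For (F1), let $\Omega_1=\omega+dd^cu_A$ and $\Omega_2=\omega+dd^cu_C$, where $dd^c$ now acts on all of $(A,C,x)$. These forms are semipositive, since their local potentials are positive multiples of logarithms of norms of holomorphic maps. Integration $\pi_*$ over $x$ commutes with $dd^c$, and $\omega^{n+1}=0$. Thus
$$dd^cF=\pi_*\big[(\Omega_1-\Omega_2)\wedge\Omega_2^n+\Omega_2^{n+1}-\omega^{n+1}\big]=\pi_*\big[\Omega_1\wedge\Omega_2^n\big]\ge0 .$$

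It remains to approximate a general $u\in\mathcal H$ by the functions $u_A$. This step is standard [Do05]. Set
$$A_{q,u}=\Big(d_q\int x^{\otimes q}(x^{\otimes q})^\dagger e^{-2qu}\,d\sigma\Big)^{-1/2},\qquad B_{q,u}(x)=|A_{q,u}x^{\otimes q}|^2e^{-2qu(x)} .$$
Then $B_{q,u}$ is the Bergman function for the weight $e^{-2qu}$, normalised so that $\int B_{q,u}\,d\sigma=1$. The leading-order asymptotics of the Bergman kernel [Ti90, BBS08] state that $B_{q,u}\to\omega_u^n/\omega^n$ uniformly as $q\to\infty$. Hence $u_{A_{q,u}}\to u$ uniformly.

Schur's lemma gives $A_{q,0}=I$. Differentiating along the path $tu$, we obtain
$$\frac{\log\det A_{q,u}}{qd_q}=\int_0^1\!\!\int u\,B_{q,tu}\,d\sigma\,dt\ \longrightarrow\ \mathcal E(u) .$$

We may assume $\mathcal E(u)=\mathcal E(v)=0$, so that $\Phi_{u,v}(X)=\Gamma(T_Xu,v)$. Let $A$ and $C$ be $A_{q,u}$ and $A_{q,v}$, rescaled to have determinant one. We still have $u_A\to u$ and $u_C\to v$ uniformly. By (3.5),
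$$\epsilon_q:=\sup_X|\Phi_{u,v}(X)-F(A\rho(X),C)|\to0 .$$
Proposition 6 gives $|\{\Phi_{u,v}\le r\}|\le V(r+\epsilon_q)$, and we let $q\to\infty$. ∎

## 4 Comparison of volumes by the QR decomposition

### 4.1 Plurisubharmonic weights

We use the following consequence of Berndtsson's positivity theorem [Be09, Thm. 1.1]; see also [BL16, §2].

Let $\Omega'$ be a bounded pseudoconvex domain and $\Delta\subset\mathbb C$ a disc. Let $\psi(\tau,z)$ be smooth and psh near $\overline\Delta\times\overline{\Omega'}$. Equip the square integrable holomorphic functions on $\Omega'$ with the norms
$$\|\varphi\|_\tau^2=\int_{\Omega'}|\varphi|^2e^{-\psi(\tau,z)}dz .$$
If $\xi_\tau$ is a holomorphic family of bounded linear functionals on this space, then the logarithm of the dual norm $\|\xi_\tau\|_\tau$ is subharmonic in $\Delta$.

**Proposition 7.** *Let $\Omega$ be a finite product of copies of $\mathbb C$ and $\mathbb C\setminus\{0\}$. Let $\psi$ be psh on $\mathbb C\times\Omega$, and suppose $I(\tau)=\int_\Omega e^{-\psi(\tau,z)}dz$ is finite for each $\tau$.*

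*(a) Suppose $\psi$ is independent of $\operatorname{Im}\tau$ and is invariant under a compact group of diagonal unitary maps of $z$. If no non-constant monomial holomorphic on $\Omega$ is invariant under this group, then $-\log I(t)$ is convex for real $t$.*

*(b) Suppose $\Omega=\mathbb C^l$, and write $\zeta\cdot z=(\zeta^{w_1}z_1,\dots,\zeta^{w_l}z_l)$ for some positive integers $w_j$. If $\psi(\zeta\tau,\zeta\cdot z)=\psi(\tau,z)$ whenever $|\zeta|=1$, then $I(1)\le I(0)$.*

*Proof.* Exhaust $\Omega$ by relatively compact products $\Omega'$ of centred discs and annuli. Convolution with kernels that are radial in each variable gives smooth psh functions which decrease to $\psi$ and have the same symmetries. By monotone convergence, we may work on $\Omega'$ with $\psi$ smooth.

For (a), let $\xi(\varphi)$ be the average of $\varphi$ over the group. The Laurent expansion shows that this average is a constant. Averaging is an orthogonal projection, so
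$$\|\xi\|_\tau^{-2}=\int_{\Omega'}e^{-\psi(\tau,z)}dz .$$
The result follows, since a subharmonic function independent of $\operatorname{Im}\tau$ is convex.

For (b), let $\Omega''$ be a smaller centred polydisc, and put
$$\xi_\tau(\varphi)=\int_{\Omega''}\varphi(\tau\cdot z)\,e^{-\psi(1,z)}dz,\qquad J=\int_{\Omega''}e^{-\psi(1,z)}dz .$$
This family is holomorphic in a neighbourhood of the closed unit disc. By the symmetry, $\|\xi_\tau\|_\tau$ depends only on $|\tau|$. The maximum principle then gives $\|\xi_0\|_0\le\|\xi_1\|_1$.

Testing with $\varphi=1$ shows that $\|\xi_0\|_0^2\ge J^2/I(0)$. The Cauchy–Schwarz inequality shows that $\|\xi_1\|_1^2\le J$. Thus $J\le I(0)$, and we let $\Omega''$ increase to $\mathbb C^l$. ∎

**Remark 8.** Part (a) is a form of Berndtsson's complex Prékopa theorem [Be98]. Its use to locate extremals goes back to [CE02, Be15]. The proof of (b) follows the method of Berndtsson and Lempert [BL16]. For $l=1$, the statement is in essence Pólya's classical bound on area in terms of logarithmic capacity.

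Part (a) cannot be applied directly on $G$, because $F(A\rho(X),C)$ generally has no continuous symmetry in $X$. We will use (b) to create such a symmetry on the triangular group.

### 4.2 The triangular factor

Let $\theta_0$ be smooth and convex, zero on $(-\infty,r]$, positive on $(r,\infty)$, and affine near $+\infty$. Let $\theta=\kappa\theta_0$, with $\kappa$ large. By (F3), the integrals below then converge and may be differentiated in $A$ and $C$. Put
$$Z(A,C)=\int_Ge^{-\theta(F(A\rho(X),C))}\,dX,\qquad Z_0=Z(I,I) .$$
Proposition 6 follows, on letting $\kappa\to\infty$, from
$$Z(A,C)\le Z_0\qquad\text{for }|\det A|=|\det C|=1 .\tag{4.1}$$

Write $X=UR$ and $R=Mh$. Here $U\in K$, $M$ is upper triangular with unit diagonal, and $h$ is positive diagonal with determinant one. Then $dX=dU\,dR$ with $dR=dM\,dh$, where $dM$ is Lebesgue measure and $dh$ is a suitably normalised Haar measure. Consequently
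$$Z(A,C)=\int_KY(A\rho(U),C)\,dU,\qquad Y(A,C):=\int e^{-\theta(F(A\rho(R),C))}\,dR .\tag{4.2}$$
By (F2), $Y(I,C)=Z(I,C)$.

Let $e_\lambda$ be the orthonormal monomial basis of $S_q$. It is indexed by $N$-tuples $\lambda$ of non-negative integers with sum $q$, which we list in decreasing lexicographic order. In this basis $\rho(R)$ is upper triangular, and $\rho(h)e_\lambda=h^\lambda e_\lambda$.

Let $D_\lambda(A)>0$ be the diagonal entries of the triangular factor in the QR decomposition of $A$, and let $D(A)$ be the diagonal matrix they form. They are characterised by
$$\prod_{\lambda\in S}D_\lambda(A)=\Big|\bigwedge_{\lambda\in S}Ae_\lambda\Big|\quad\text{for each initial segment }S\text{ of the list}.\tag{4.3}$$
These numbers are a discrete version of the Chebyshev transform of [WN14].

Finally, define
$$W(X)=\frac{\theta'(F_0(X))\,e^{-\theta(F_0(X))}}{qZ_0\int|Xx|^\alpha d\sigma(x)} .$$
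This function is non-negative, integrable, and invariant under $K$ on both sides. With $p_j=|(Rx)_j|^2/|Rx|^2$, set
$$g_\lambda=\iint\frac{q!}{\lambda_1!\cdots\lambda_N!}\,p_1^{\lambda_1}\cdots p_N^{\lambda_N}\;|Rx|^\alpha\,W(R)\,d\sigma(x)\,dR .\tag{4.4}$$

**Proposition 9.** *For $|\det A|=|\det C|=1$,*
$$Y(A,C)\le Z_0\prod_\lambda D_\lambda(A)^{-g_\lambda} .\tag{4.5}$$
*Furthermore, for positive diagonal $h\in G$,*
$$\sum_\lambda g_\lambda\log h^\lambda=2\sum_{j<k}\log(h_j/h_k) .\tag{4.6}$$

*Proof.* We first remove the off-diagonal entries of $A$ and $C$. By (F2), we may take both to be upper triangular with positive diagonal. Choose integers $w_1>\dots>w_N$ with sum zero, such that $w\cdot\lambda$ strictly decreases along the list. Put
$$t_\tau=\operatorname{diag}(\tau^{w_1},\dots,\tau^{w_N}),\qquad A_\tau=\rho(t_\tau)A\rho(t_\tau)^{-1},$$
and define $C_\tau$ in the same way. The entries of $A_\tau$ are polynomials in $\tau$, with $A_1=A$ and $A_0=D(A)$.

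For fixed $h$, the function $\theta(F(A_\tau\rho(Mh),C_\tau))$ is psh in $(\tau,M)$. By (F2), it is unchanged by
$$(\tau,M)\mapsto(\zeta\tau,\,t_\zeta Mt_\zeta^{-1}),\qquad|\zeta|=1 .$$
This map multiplies each entry $M_{jk}$, $j<k$, by the positive power $\zeta^{w_j-w_k}$. Applying Proposition 7(b) and integrating over $h$ gives
$$Y(A,C)\le Y(D(A),D(C)) .\tag{4.7}$$

Next write $D(A)=e^a$ and $D(C)=e^c$, with $a$ and $c$ real, diagonal and traceless. Consider $\theta(F(e^{\tau a}\rho(Mh),e^{\tau c}))$, now allowing $h_1,\dots,h_{N-1}$ to range over $\mathbb C\setminus\{0\}$. This function is psh. By (F2), it is independent of $\operatorname{Im}\tau$ and of the phases of the $h_j$, and it is invariant under $M\mapsto t_\zeta Mt_\zeta^{-1}$. No non-constant monomial in $(h,M)$ has these symmetries.

The Haar density $\prod_{j<N}|h_j|^{-2}$ has a pluriharmonic logarithm, so it can be absorbed into the weight. Proposition 7(a) now shows that $-\log Y(e^{ta},e^{tc})$ is convex in $t$.

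We compute its derivative at $t=0$. By (F4), the contribution of $a$ is $\sum_\lambda g_\lambda a_\lambda$. The contribution of $c$ is the derivative of $-\log Z(I,e^{tc})$. This is a linear functional on Hermitian matrices $c$, and by (F2) it is invariant under conjugation by $\rho(K)$. By Schur's lemma it is a multiple of $\operatorname{Tr}c$, so it vanishes here.

A convex function lies above its tangent. Together with (4.7), this gives (4.5).

For (4.6), let $h'$ be positive diagonal in $G$. The substitution $(M,h)\mapsto(h'Mh'^{-1},h'h)$ shows that
$$Y(\rho(h'),I)=Z_0\prod_{j<k}(h_j'/h_k')^{-2}.$$
Differentiate at $h'=I$ and compare with the derivative just computed. ∎

### 4.3 A monotonicity property of the Bartlett decomposition

By an *$i$-block* we mean the set of indices $\lambda$ with prescribed values of $\lambda_1,\dots,\lambda_i$. Each such block is an interval of the list. Let $g^{(i)}_\lambda$ be the arithmetic mean of $g$ over the $i$-block containing $\lambda$. Thus $g^{(N-1)}=g$, and $g^{(0)}$ is constant.

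The next result uses the distribution of the triangular factor of a rectangular matrix, in the manner of Bartlett [Ba33].

**Proposition 10.** *For $1\le i\le N-1$ and fixed $\lambda_1,\dots,\lambda_{i-1}$, the mean $g_\lambda^{(i)}$ is non-decreasing in $\lambda_i$.*

*Proof.* Let $X$ have PDF proportional to $W$, and let $z_1,\dots,z_{i+1}$ be independent standard complex Gaussian vectors. Take the QR decomposition of the $N\times(i+1)$ matrix
$$B=X[z_1\ \cdots\ z_{i+1}]=U_1T,\qquad T=[t_{jk}]_{j,k=1}^{i+1}.$$
Put $s_j=|t_{j,i+1}|^2$ and $s=s_1+\dots+s_{i+1}$.

The entries of $Rx$ in (4.4) are the coordinates of $Xx$ in the Gram–Schmidt basis formed from the columns of $X$. By right invariance, we may replace the first $i$ columns by $Xz_1,\dots,Xz_i$, and $x$ by $z_{i+1}/|z_{i+1}|$. The length $|z_{i+1}|$ is independent of all these. So, up to a constant, the distribution of $(p_1,\dots,p_i)$ under the measure in (4.4) is that of $(s_1/s,\dots,s_i/s)$, weighted by $s^{\alpha/2}$.

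The PDF of $B$ is proportional to $\langle e^{-\operatorname{Tr}B^\dagger QB}\rangle$, where $Q=(XX^\dagger)^{-1}$ has a distribution invariant under unitary conjugation. Let $Q'$ be the top left block of $Q$ of size $i+1$. For positive semidefinite $S$, put
$$\mathcal G(S)=\big\langle e^{-\operatorname{Tr}Q'S}\big\rangle .$$
This function is convex and depends only on the eigenvalues of $S$. The PDF of $B$ is thus proportional to $\mathcal G(TT^\dagger)=\mathcal G(T^\dagger T)$. Including the Jacobian of the QR decomposition, the PDF of $T$ is proportional to
$$\mathcal G(T^\dagger T)\prod_{j=1}^{i+1}t_{jj}^{2(N-j)+1} .$$

Now hold fixed the sum $s_i+s_{i+1}$, together with all entries of $T$ other than $t_{i,i+1}$ and $t_{i+1,i+1}$. The last diagonal entry of $T^\dagger T$ is then fixed. The only entries that vary are the $(i,i+1)$ entry, which is $t_{ii}t_{i,i+1}$ plus a constant, and its conjugate. Hence $\mathcal G(T^\dagger T)$ is a convex function of $t_{i,i+1}$ on a centred disc. Its mean over the phase of $t_{i,i+1}$ is therefore non-decreasing in $s_i$.

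Integrate over the first $i$ columns of $T$, the remaining phases, and $s$. With $p_*=1-p_1-\dots-p_i$, it follows that the density of $(p_1,\dots,p_i)$ under the measure in (4.4) has the form
$$\gamma(p_1,\dots,p_i)\,p_*^{N-i-1},$$
where $\gamma$ is non-decreasing in $p_i$.

Let $l=q-\lambda_1-\dots-\lambda_i$. The $i$-block of $\lambda$ has $\binom{l+N-i-1}{l}$ elements. Summing (4.4) over this block by the multinomial theorem gives
$$g^{(i)}_\lambda=q!\,(N-i-1)!\int\gamma(p)\,\frac{p_1^{\lambda_1}\cdots p_i^{\lambda_i}\,p_*^{\,l+N-i-1}}{\lambda_1!\cdots\lambda_i!\,(l+N-i-1)!}\,dp .$$
Up to a constant independent of $\lambda$, this is the mean of $\gamma$ under the Dirichlet distribution with parameters $(\lambda_1+1,\dots,\lambda_i+1,\,l+N-i)$.

Under this distribution, the law of $(p_1,\dots,p_{i-1})$ does not depend on $\lambda_i$. The ratio $p_i/(p_i+p_*)$ is an independent $\mathrm{Beta}[\lambda_i+1,\,l+N-i]$ variable, which increases stochastically with $\lambda_i$. The result follows. ∎

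### 4.4 The unitary factor

**Proposition 11.** *For $|\det A|=1$,*
$$\int_K\prod_\lambda D_\lambda(A\rho(U))^{-g_\lambda}\,dU\le1 .\tag{4.8}$$

*Proof.* Put $L_i(A)=\sum_\lambda g^{(i)}_\lambda\log D_\lambda(A)$. For $1\le i\le N-1$, write $\nu=N-i+1$. Let $G_i\cong\mathrm{SL}_\nu(\mathbb C)$ act on the coordinates $i,\dots,N$, and let $K_i=G_i\cap K$. We claim that, for every invertible $A$,
$$\int_{K_i}e^{-L_i(A\rho(U))}\,dU\le e^{-L_{i-1}(A)} .\tag{4.9}$$
Granting this, invariance of Haar measure shows that $\int_Ke^{-L_i(A\rho(U))}dU$ is non-increasing in $i$. For $i=N-1$ it is the left side of (4.8). For $i=0$ it equals one, since $L_0$ is a multiple of $\log|\det|$.

To prove (4.9), note that $\rho(G_i)$ preserves the span of each $(i-1)$-block and acts irreducibly on it. We may take $A$ upper triangular. Both sides of (4.9) then depend only on its diagonal $(i-1)$-blocks, so we may take $A$ block diagonal.

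Multiplying a block on the left by a unitary matrix changes neither side. Multiplying a block by a positive scalar changes both sides by the same factor. So we may assume $A=e^a$, with $a$ Hermitian and block diagonal, and with every block traceless. Then $L_{i-1}(A)=0$, and we must show that $J(1)\le1$, where
$$J(t)=\int_{K_i}e^{-L_i(e^{ta}\rho(U))}\,dU .$$

We have $J(0)=1$. For Hermitian $b$, the derivative of $\log D_\lambda(e^{tb})$ at $t=0$ is $b_{\lambda\lambda}$. By Schur's lemma, $\rho(U)^\dagger a\rho(U)$ has mean zero over $K_i$. Hence $J'(0)=0$, and it suffices to show that $-\log J$ is convex. This rests on two properties of $L_i$.

First, $L_i$ is psh on the invertible block diagonal matrices. Indeed, by Proposition 10, $g^{(i)}$ is non-negative and non-increasing along each $(i-1)$-block. Apply summation by parts and (4.3) within each block. This expresses $L_i(A)$ as a non-negative combination of logarithms of norms of exterior products of columns of $A$.

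Second, let $P\in G_i$ map the $i$-th coordinate vector to $\zeta$ times itself. Then
$$L_i(A\rho(P))=L_i(A)+2\nu\log|\zeta| .\tag{4.10}$$
To see this, note that $L_i$ is a linear combination of the logarithms of (4.3) in which each $S$ is a union of $i$-blocks. The span of each such $S$ is preserved by $\rho(P)$. So $L_i(A\rho(P))-L_i(A)$ is independent of $A$, and is a continuous real homomorphism of the group of such $P$. It is therefore a multiple of $\log|\zeta|$.

To find the multiple, take $\zeta>0$ and $P$ diagonal, with its last $\nu-1$ entries equal to $\zeta^{-1/(\nu-1)}$. Then $P^\lambda$ is constant on $i$-blocks, so $g^{(i)}$ may be replaced by $g$. Formula (4.6) now gives $2\nu\log\zeta$, which proves (4.10).

For $X\in G_i$, let $z\in\mathbb C^\nu\setminus\{0\}$ be the image under $X$ of the $i$-th coordinate vector. By (4.10),
$$\ell(\tau,z):=L_i(e^{\tau a}\rho(X))$$
is well defined and satisfies $\ell(\tau,\zeta z)=\ell(\tau,z)+2\nu\log|\zeta|$. It is psh, because $X$ can locally be chosen holomorphically in $z$.

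Hence $\psi=e^{\ell/\nu}$, extended by zero at $z=0$, is continuous and psh. It is independent of $\operatorname{Im}\tau$, and $\psi(\tau,\zeta z)=|\zeta|^2\psi(\tau,z)$. Polar coordinates give
$$\int_{\mathbb C^\nu}e^{-\psi(t,z)}\,dz=\pi^\nu J(t) .$$
Proposition 7(a), with the circle of scalar matrices as the group, shows that $-\log J$ is convex. ∎

Substituting (4.5) into (4.2) and using (4.8) gives (4.1). This proves Proposition 6, and with it Theorem 1.

## 5 Moments and partial sums of the spectrum

### 5.1 Even moments and the joint spectral radius

For a positive integer $q$, put
$$M_q(X)=\int|Xx|^{2q}\,d\sigma(x)=\frac1{d_q}\operatorname{Tr}\rho(X)^\dagger\rho(X) .$$

**Proposition 12.** *Let $X_1,\dots,X_m$ be independent elements of $G$ with compactly supported PDFs, and form the $X_j^\#$ using $M_q$ in place of $\phi$. Then*
$$\langle M_q(P_m)\rangle\ge\prod_{j=1}^m\langle M_q(X_j^\#)\rangle ,$$
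*with equality for the rearranged ensembles.*

*Proof.* Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. The function
$$F(A,C)=\frac1{2q}\log\big(\|AC^{-1}\|_2^2/d_q\big)$$
satisfies (F1)–(F4) with $\alpha=2q$, and $e^{2qF_0}=M_q$.

Define $H_m=I$ and $H_{j-1}=\langle\rho(X_j)^\dagger H_j\rho(X_j)\rangle$. Write $H_j=\kappa_jA_j^\dagger A_j$, with $\kappa_j>0$ and $\det A_j=1$. Proposition 6 and the argument for (3.4) give
$$\kappa_{j-1}/\kappa_j=\big\langle e^{2qF(A_j\rho(X_j),A_{j-1})}\big\rangle\ge\lang M_q(X_j^\#)\rangle .$$
Multiply these inequalities, and use
$$\langle M_q(P_m)\rangle=\operatorname{Tr}H_0/d_q\ge(\det H_0)^{1/d_q}=\kappa_0 .$$
Equality for the rearranged ensembles follows from isotropy. ∎

**Corollary 13.** *Let $r>1$, and let $\Sigma\subset G$ be a compact set with the same Haar measure as $\{X\in G:\|X\|\le r\}$. Then its joint spectral radius satisfies*
$$\varrho:=\lim_{m\to\infty}\max_{X_j\in\Sigma}\|X_m\cdots X_1\|^{1/m}\ge r ,$$
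*with equality for $\Sigma=\{\|X\|\le r\}$.*

*Proof.* Apply Proposition 12 to the uniform distribution on $\Sigma$, using $\|X\|^{2q}/d_q\le M_q(X)\le\|X\|^{2q}$. The matrix $X^\#$ is uniform on a set of measure $|\Sigma|$. So for $r'<r$, we have $\Pr(\|X^\#\|>r')\ge c>0$, with $c$ independent of $q$. Thus $\varrho^{2q}\ge c\,(r')^{2q}/d_q$.

Since $d_q$ grows polynomially, letting $q\to\infty$ gives $\varrho\ge r'$. The reverse bound for $\{\|X\|\le r\}$ follows from submultiplicativity. ∎

### 5.2 Densities relative to the Gaussian ensemble

For $1\le k<N$, let $\phi_k(X)$ be the mean, over uniformly distributed unit decomposable $x\in\bigwedge^k\mathbb C^N$, of $\log|(\bigwedge^kX)x|$. For an isotropic ensemble, $\mu_1+\dots+\mu_k=\langle\phi_k(X)\rangle$ [Ne86].

Section 4 relies on the weight spaces of $S_q$ being one-dimensional. This fails for the representations needed when $1<k<N-1$, and we do not know whether Theorem 1 extends to those sums. With a Gaussian reference measure, scalar phases supply the symmetry required by Proposition 7(a), and every $k$ can be treated.

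**Proposition 14.** *Let $\mathbb P_0$ be the probability measure proportional to $e^{-\operatorname{Tr}X^\dagger X}$ on complex $N\times N$ matrices. Let $X$ have a bounded PDF with respect to $\mathbb P_0$. Form $X^\#$ by rearranging this PDF, relative to $\mathbb P_0$, into a decreasing function of $\phi_k$. Then*
$$\mu_1+\dots+\mu_k\ge\langle\phi_k(X^\#)\rangle ,$$
*with equality for the ensemble $X^\#$.*

*Proof.* In Section 3, replace projective space by the Grassmannian of $k$-planes in its Plücker embedding, so that $n=k(N-k)$. Replace $S_q$ by the span of the $x^{\otimes q}$ with $x$ decomposable. By the Borel–Weil theorem, this space is irreducible and is dual to the holomorphic sections of the $q$-th power of the Plücker bundle.

The construction (3.6), the approximation by Bergman kernels and the telescoping argument all carry over, now with $X\in\mathrm{GL}_N(\mathbb C)$. Truncation to compact sets is justified because the PDF is bounded and $\log\|X^{\pm1}\|$ is $\mathbb P_0$-integrable. It therefore suffices to show that
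$$\mathbb P_0\big(F(e^a\rho(X),e^c)\le r\big)\le\mathbb P_0\big(\phi_k(X)\le r\big)\tag{5.1}$$
for traceless Hermitian $a$ and $c$.

With $\theta$ as in §4.2, consider
$$\psi(\tau,X)=\theta\big(F(e^{\tau a}\rho(X),e^{\tau c})\big)+\operatorname{Tr}X^\dagger X .$$
This is psh where $\det X\ne0$. By (3.5) it is locally bounded above near $\det X=0$, so it extends to a psh function of all $(\tau,X)$. It is independent of $\operatorname{Im}\tau$, and is invariant under $X\mapsto\zeta X$ for $|\zeta|=1$.

By Proposition 7(a), $-\log I(t)$ is convex. Its derivative at zero is linear in $(a,c)$. This functional is invariant under separate conjugation of $a$ and $c$ by $\rho(K)$, because $\mathbb P_0$ is invariant under $K$ on both sides. Schur's lemma shows that it vanishes. Hence $I(1)\le I(0)$, and letting $\kappa\to\infty$ gives (5.1). ∎
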